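\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\bE}{\mathbf E}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bz}{\mathbf z}
\newcommand{\one}{\mathbf 1}

\title{Exactly optimal nonnegative unbiased estimators\\ for non-intrusive rare event simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A simulation method is non-intrusive if it accesses a Markov system only by extending, with the original dynamics, trajectories that it has already produced. Optimal potential functions are known for particular methods of this kind, in asymptotic regimes. We optimize over all such methods, without taking any limit, for a finite-horizon chain on arbitrary state spaces and a bounded nonnegative function of its trajectory. Let $T$ be the number of simulated transitions. Among all nonnegative estimators $\hat p$ that remain unbiased when the dynamics is reweighted or killed, we find one that minimizes $\E[\theta^T\hat p^2]$, for any $\theta>1$, and one that maximizes $\E[\log\hat p]-\eta\E[T]$, for any $\eta>0$. Both use a single particle, which accepts or rejects each simulated transition and is reweighted in either case. Their potential functions are computed from the dynamics by explicit backward recursions. We deduce a lower bound on the variance at every fixed budget. We also obtain the exact asymptotic cost of certifying, with a risk tending to zero, that the expectation exceeds a threshold. On countably generated spaces this cost is attained without any knowledge of the dynamics.
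\end{abstract}

\noindent\textbf{Keywords.} Rare event simulation; interacting particle system; non-intrusive method; unbiased estimation; robust dynamic programming.

\section{Introduction}

Plain Monte Carlo needs a number of runs inversely proportional to the probability that it estimates. Importance sampling avoids this by changing the dynamics, and with the right change its variance is zero. Many simulation codes, however, can only be run as they are, stopped, and restarted from a saved state. Methods that need nothing more are called non-intrusive. They include the interacting particle system (IPS) method \cite{DG}, multilevel splitting \cite{DD,CDGR} and weighted ensemble \cite{A,WAS}, all of which act only by deciding which trajectories to continue. We ask how accurate a non-intrusive method can be for a given amount of simulation, and which method is best.

Let $(Z_k)_{0\le k\le n}$ take its values in measurable spaces $E_k$. We assume that $Z_0=z_0$ is deterministic, since a random initial state can be counted as a first transition. Let $\bZ_k=(Z_0,\dots,Z_k)$, and let $\bE_k$ be the set of trajectories of length $k$ starting at $z_0$. We write $\bE$ for the disjoint union of $\bE_0,\dots,\bE_n$, and $\bE^\circ=\bE\setminus\bE_n$ for the set of incomplete trajectories. The dynamics is the Markov kernel $M$ that extends a trajectory $x\in\bE^\circ$ by one step. Throughout the paper $h:\bE_n\to[0,\infty)$ is bounded and measurable, and
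\[
H(x)=\E[h(\bZ_n)\mid \bZ_k=x]\quad(x\in\bE_k),\qquad p_h=H(z_0)>0 .
\]
Here $H$ is the version defined by $H=h$ on $\bE_n$ and $H=MH$ on $\bE^\circ$. A rare event $D$ corresponds to $h=\one_D$.

Chraibi, Dutfoy, Galtier and Garnier \cite{CDGG} showed that the asymptotic variance of the IPS method with multinomial resampling is minimized by the potential functions
\begin{equation}\label{eq:old}
G_k^*(\bz_k)=\sqrt{\frac{M(H^2)(\bz_k)}{M(H^2)(\bz_{k-1})}} .
\end{equation}
The minimum is in general positive, so this method can reduce the variance only by a limited amount. Other methods have been optimized in the same spirit: the auxiliary particle filter \cite{DMO} and adaptive splitting \cite{CDGR} as the number of particles grows, fixed-level splitting in a large deviation regime \cite{DD}, and weighted ensemble as the time horizon grows \cite{WAS}. In these results the algorithm is fixed up to its parameters, and a limit is taken. They do not say whether one gains by backtracking, by probing a trajectory before continuing it, or by fitting a model to the simulated data. Nor do they say what is optimal at a budget too small for the limit to apply.

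Our contribution is an exact solution over all non-intrusive methods. Let $T$ be the number of simulated transitions. We call an estimator admissible if it is nonnegative and stays unbiased when the dynamics is reweighted or killed (see Section~\ref{sec:class}).
\begin{itemize}
\item For every $\theta>1$ we construct an admissible estimator that minimizes $\E[\theta^T\hat p^2]$ (Theorem~\ref{thm:var}). This gives a lower bound on the variance at every fixed budget.
\item For every $\eta>0$ we construct an admissible estimator that maximizes $\E[\log\hat p]-\eta\E[T]$ (Theorem~\ref{thm:log}). The maximum is the logarithm of the smallest value that $p_h$ can take when each transition is perturbed by at most $\eta$ in relative entropy.
\item Let $\eta^*$ be the size of perturbation that brings $p_h$ down to a threshold $p_0$. Certifying that $p_h>p_0$ with risk $\delta$ takes at least $\log(1/\delta)/\eta^*$ transitions on average, whether or not unbiased estimators are used. On countably generated spaces, a test that does not know $M$ attains this bound as $\delta\to0$ (Theorem~\ref{thm:test}).
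\end{itemize}

Several ingredients are classical. The lower bounds are changes of measure of the kind used by Chapman and Robbins \cite{CR} and Wald \cite{W}. The logarithmic criterion is that of variational particle filters \cite{Mad}. Its one-step recursion is the dual formula of Honda and Takemura \cite{HT}, iterated as in robust dynamic programming \cite{I,NE}. The associated weights are Kelly bets \cite{K}, whose optimality for testing is established in general in \cite{LRR}. Our acceptance probability is Barker's \cite{B}, and retrying rejected moves is familiar from rejection control \cite{LCW,KMSL} and from \cite{Gol}. What is new, to our knowledge, is that these pieces combine into an estimator that is unbiased for a whole family of dynamics and yet equals, up to a constant, one likelihood ratio. This is why the bounds are attained. The closest result to Theorem~\ref{thm:test} is that of Ariu, Wang, Proutiere and Abe \cite{AWPA}. They test the value of a policy in a finite discounted decision process, when every state can be sampled directly and the sampling proportions are prescribed.

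Section~\ref{sec:methods} defines the class of methods and our algorithm. Section~\ref{sec:opt} gives the optimal potential functions, Section~\ref{sec:ex} illustrates them, and Section~\ref{sec:disc} discusses the results.

We write $Mf(x)=\int f(y)M(dy|x)$, and $y^-$ for the trajectory $y$ without its last state. All functions are measurable, $\log0=-\infty$, and $\infty\cdot0=0$.

\section{Non-intrusive methods}\label{sec:methods}

\subsection{A model of the simulator}\label{sec:class}

A \emph{model} is a kernel $M'$ that extends each $x\in\bE^\circ$ by one step. The law of the step may depend on all of $x$ and may have mass less than one. The missing mass is the probability of entering a safe absorbing state $\partial$, on which $h=0$. We write $\P'$, $\E'$ and $p_h(M')=\E'[h(\bZ_n)]$ for the quantities attached to $M'$. Symbols without a prime refer to $M$, which has mass one. A model is \emph{dominated} if $M'(dy|x)=q(y)M(dy|x)$ for some $q\ge0$ with $Mq\le1$, and we then write $M'=qM$. For any $q\ge0$ we set
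\[
p(q)=\E\Big[h(\bZ_n)\prod_{k=1}^nq(\bZ_k)\Big].
\]
This equals $p_h(qM)$ when $Mq\le1$.

A \emph{non-intrusive method} has a private random seed $\xi$ and makes successive calls to a simulator of $M'$. At step $t$, as a measurable function of $\xi,Y_1,\dots,Y_{t-1}$, it either stops or chooses an incomplete trajectory $X_t$ among $z_0,Y_1,\dots,Y_{t-1}$. It then receives a fresh draw $Y_t$ from $M'(\cdot|X_t)$, possibly equal to $\partial$. The number of calls is $T\le\infty$. The output $\hat p$ is a function of $\xi,Y_1,\dots,Y_T$, with $\hat p=0$ if $T=\infty$. These rules may depend in any way on $M$ and $h$, but they are the same whichever model is being simulated.

The method is \emph{admissible} if $\hat p\ge0$ and
\[
\E'[\hat p]=p_h(M')\quad\text{for every dominated model }M'.
\]
The IPS method with positive potential functions is admissible. So are weighted ensemble and the unbiased versions of splitting, since the proofs of their unbiasedness do not depend on the dynamics. The requirement excludes a method that simply prints $p_h$.

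Let $\Phi\ge0$ be a function of $\xi,Y_1,\dots,Y_T$ that vanishes on $\{T=\infty\}$, and let $M'=qM$ be a dominated model. Decomposing over the values of $T$ gives
\begin{equation}\label{eq:com}
\E\Big[\Phi\prod_{t=1}^Tq(Y_t)\Big]=\E'\big[\Phi\,\one_{\{\text{no call returns }\partial\}}\big]\le\E'[\Phi],
\end{equation}
with equality if $Mq=1$. The next lemma is the only consequence of admissibility that we need.

\begin{lemma}\label{lem:comp}
Consider an admissible method and a function $q\ge0$.

(a) If $Mq\le1$ on $\bE^\circ$, then $\E[\hat p\prod_{t\le T}q(Y_t)]\le p(q)$.

(b) If $1\le Mq<\infty$ on $\bE^\circ$, then $\E[\hat p\prod_{t\le T}q(Y_t)]\ge p(q)$.
\end{lemma}

\begin{proof}
Part (a) is \eqref{eq:com} with $\Phi=\hat p$.

For (b), let $c=Mq$ and $\tilde q(y)=q(y)/c(y^-)$. Write $\tilde\E$ for the expectation under the model $\tilde qM$, which has mass one, and put $F(\bz_n)=\prod_{k<n}c(\bz_k)$. For $r\ge0$ let $A_r$ be the event that some call returns a complete trajectory with $F>r$. Apply (a) to the function that vanishes on these trajectories and equals $\tilde q$ elsewhere. This gives
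\[
\tilde\E[\hat p\,\one_{A_r^c}]\le\tilde\E\big[h(\bZ_n)\one_{\{F(\bZ_n)\le r\}}\big].
\]
We subtract it from $\tilde\E[\hat p]=\tilde\E[h(\bZ_n)]<\infty$ and obtain
\[
\tilde\E[\hat p\,\one_{A_r}]\ge\tilde\E\big[h(\bZ_n)\one_{\{F(\bZ_n)>r\}}\big].
\]
The $n$ proper prefixes of a returned complete trajectory have been submitted in $n$ distinct calls. As $c\ge1$, we have $\prod_{t\le T}c(X_t)>r$ on $A_r$. Integrating over $r$ yields
\[
\tilde\E\Big[\hat p\prod_{t\le T}c(X_t)\Big]\ge\tilde\E[h(\bZ_n)F(\bZ_n)].
\]
By the equality case of \eqref{eq:com}, this is the claim.
\end{proof}

The argument for (b) is the one behind Artstein's inequalities for selections of a random set \cite{Art}.

\subsection{The single-particle algorithm and its estimator}

The algorithm takes two functions as input. The first is $u:\bE\to[0,\infty)$, with $u=h$ on $\bE_n$, $u(z_0)>0$ and $u(\partial)=0$. The second is $\lambda:\bE^\circ\to[0,\infty)$. For $u(x)>0$ they define the potential function
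\begin{equation}\label{eq:G}
G(x,y)=\frac{u(y)+\lambda(x)}{u(x)+\lambda(x)} .
\end{equation}
In expressions such as $MG(x)$, we integrate $G(x,\cdot)$.

\begin{table}[ht]
\centering
\fbox{\begin{tabular}{l}
\emph{Initialization:} $x=z_0$, $W=u(z_0)$\\
\textbf{while} $x$ is incomplete and $W>0$ \textbf{do}\\
\quad \emph{Propagation:} call the simulator at $x$ and receive $y$\\
\quad \emph{Weighting:} $W\leftarrow W\,G(x,y)$\\
\quad \emph{Selection:} if $W>0$, set $x\leftarrow y$ with probability $u(y)/(u(y)+\lambda(x))$\\
\textbf{return} $\hat p=W$
\end{tabular}}
\caption{The single-particle algorithm with input $(u,\lambda)$.}\label{tab:algo}
\end{table}

The algorithm is given in Table~\ref{tab:algo}. The particle never moves to a trajectory where $u=0$. A rejected transition is not continued, but it does change the weight. Hence, when $T<\infty$,
\begin{equation}\label{eq:est}
\hat p=u(z_0)\prod_{t=1}^TG(X_t,Y_t).
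\end{equation}

\begin{theorem}\label{thm:unb}
For every model $M'$, dominated or not, the algorithm of Table~\ref{tab:algo} satisfies
\[
\E'[\hat p]=\E'\Big[h(\bZ_n)\prod_{k=0}^{n-1}\one_{\{u(\bZ_k)>0\}}\Big]\le p_h(M').
\]
It is unbiased for every model if $u>0$ on $\bE^\circ$. It is admissible if $u>0$ wherever $H>0$.
\end{theorem}

\begin{proof}
Let $R(x)$ be the expected output of the algorithm started at $x$ with $W=u(x)$, with $R(x)=0$ when $u(x)=0$. Then $R=h$ on $\bE_n$. Fix $x\in\bE^\circ$ with $u(x)>0$, write $\lambda=\lambda(x)$, and suppose that a call returns $y$. The product of $G(x,y)$ and the probability of rejection is $\lambda/(u(x)+\lambda)$, whatever $y$ is. The product of $G(x,y)$ and the probability of acceptance is $u(y)/(u(x)+\lambda)$. Summing over the number $j$ of rejections before the acceptance, we find
\[
R(x)=u(x)\sum_{j\ge0}\Big(\frac{\lambda}{u(x)+\lambda}\Big)^j\int_{\{u>0\}}\frac{u(y)}{u(x)+\lambda}\,\frac{R(y)}{u(y)}\,M'(dy|x)=M'R(x).
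\]
The formula follows by backward induction. For the last statement, note that if $H(x)=0$, then the conditional expectation of $h$ given $x$ vanishes under every dominated model.
\end{proof}

\section{The optimal potential functions}\label{sec:opt}

\subsection{The second moment}

We charge a factor $\theta>1$ for each call and minimize $\E[\theta^T\hat p^2]$. For methods with a given deterministic cost, this criterion orders the estimators by their variance.

\begin{theorem}\label{thm:var}
Let $\theta>1$ and $\kappa=\sqrt{\theta-1}$. Set $u=h$ on $\bE_n$. Going backward, for $x\in\bE^\circ$ let $m=Mu(x)$ and $s^2=M(u^2)(x)-m^2$, and define
\begin{equation}\label{eq:u}
\big(u(x),\lambda(x)\big)=
\begin{cases}
\big(m+\kappa s,\ \ s/\kappa-m\big)&\text{if }s\ge\kappa m,\\[2pt]
\big(\sqrt{\theta(m^2+s^2)},\ \ 0\big)&\text{otherwise.}
\end{cases}
\end{equation}
Every admissible method satisfies
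\[
\E[\theta^T\hat p^2]\ge u(z_0)^2 .
\]
The single-particle algorithm with input $(u,\lambda)$ is admissible and achieves equality.
\end{theorem}

\begin{proof}
The expressions are found as follows. By \eqref{eq:est}, a call at $x$ multiplies the criterion on average by $\theta M(G^2)(x)$. Setting this factor to one gives $u(x)=\sqrt{\theta((m+\lambda)^2+s^2)}-\lambda$, and \eqref{eq:u} is the minimum over $\lambda\ge0$. We now check that no other method does better.

By backward induction, $u$ is bounded, and $u(x)>0$ if and only if $m>0$, that is, if and only if $H(x)>0$. The algorithm is thus admissible by Theorem~\ref{thm:unb}. At every $x\in\bE^\circ$ with $u(x)>0$ we claim that
\begin{equation}\label{eq:foc2}
\theta M(G^2)=1,\qquad \theta MG\ge1,\qquad \lambda\,(\theta MG-1)=0 .
\end{equation}
In the first case of \eqref{eq:u}, we have $m+\lambda=s/\kappa$ and $u(x)+\lambda=\theta s/\kappa$. Hence $MG=1/\theta$ and
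\[
M(G^2)=\frac{s^2/\kappa^2+s^2}{\theta^2s^2/\kappa^2}=\frac1\theta .
\]
In the second case, $\lambda=0$ and $M(G^2)=1/\theta$. Moreover $\theta MG=\sqrt{\theta m^2/(m^2+s^2)}\ge1$, because $s<\kappa m$. This proves \eqref{eq:foc2}.

Let $q(y)=\theta G(y^-,y)$ if $u(y^-)>0$, and $q(y)=1$ otherwise. Then $1\le Mq<\infty$ and $M(q^2)\le\theta$. If $u(x)>0$, we write $u(y)=(u(x)+\lambda)G(x,y)-\lambda$ and use \eqref{eq:foc2}:
\[
M(qu)(x)=(u(x)+\lambda)\,\theta M(G^2)(x)-\lambda\,\theta MG(x)=u(x).
\]
The identity $M(qu)(x)=u(x)$ also holds if $u(x)=0$. Therefore $p(q)=u(z_0)$.

Take any method, and let $\Pi_t=\prod_{j\le t\wedge T}q(Y_j)^2/\theta$. This is a nonnegative supermartingale, so Fatou's lemma gives $\E[\Pi_T\one_{\{T<\infty\}}]\le1$. If the method is admissible, Lemma~\ref{lem:comp}(b) and the Cauchy--Schwarz inequality give
\[
u(z_0)\le\E\Big[\hat p\prod_{t\le T}q(Y_t)\Big]\le\E[\theta^T\hat p^2]^{1/2}\,\E[\Pi_T\one_{\{T<\infty\}}]^{1/2}\le\E[\theta^T\hat p^2]^{1/2}.
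\]
For the single-particle algorithm, \eqref{eq:est} shows that $\theta^T\hat p^2=u(z_0)^2\,\Pi_T\one_{\{T<\infty\}}$. Its criterion is therefore at most $u(z_0)^2$.
\end{proof}

Write $u_\theta$ for the function \eqref{eq:u}. It follows that every admissible method that makes at most $N$ calls satisfies
\begin{equation}\label{eq:fixed}
\operatorname{Var}(\hat p)\ \ge\ \sup_{\theta>1}\ \theta^{-N}u_\theta(z_0)^2-p_h^2 .
\end{equation}

\subsection{The expected logarithm}

The second moment can be dominated by runs that are almost never observed, as is well known for importance sampling \cite{CD}. The typical behavior of an admissible estimator is better described by $\E[\log\hat p]$. Indeed
\begin{equation}\label{eq:loss}
\log p_h-\E[\log\hat p]=\E\Big[\frac{\hat p}{p_h}-1-\log\frac{\hat p}{p_h}\Big],
\end{equation}
and the function inside the last expectation is positive except at $\hat p=p_h$.

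We say that $q\ge0$ is \emph{$\eta$-close} if $Mq\le1$ and $M(\log(1/q))\le\eta$ on $\bE^\circ$. This means that $qM$ is a model, and that the relative entropy of $M(\cdot|x)$ with respect to $(qM)(\cdot|x)$ is at most $\eta$ for every $x$.

\begin{theorem}\label{thm:log}
Let $\eta>0$. Set $v=h$ on $\bE_n$. Going backward, for $x\in\bE^\circ$ define
\begin{equation}\label{eq:v}
v(x)=\max_{\lambda\ge0}\Big\{\exp\Big(-\eta+\int\log\big(v(y)+\lambda\big)M(dy|x)\Big)-\lambda\Big\},
\end{equation}
and let $\lambda(x)$ be the smallest maximizer.

(a) Every admissible method with $\E[T]<\infty$ satisfies
\[
\E[\log\hat p]-\eta\E[T]\le\log v(z_0).
\]

(b) The single-particle algorithm with input $(v,\lambda)$ is admissible, achieves equality, and satisfies $\E[T]\le\eta^{-1}\log(p_h/v(z_0))$.

(c) We have $v(z_0)=\min\{p(q):q\text{ is }\eta\text{-close}\}$.
\end{theorem}

\begin{proof}
We start with the one-step problem. Fix $x\in\bE^\circ$, let $U=v(Y)$ with $Y$ drawn from $M(\cdot|x)$, and put $m=\E[U]$ and $g(\lambda)=\exp\E[\log(U+\lambda)]$. By induction $U$ is bounded. The function $g$ is continuous on $[0,\infty)$ and satisfies $g(\lambda)\le m+\lambda$. For $\lambda>0$,
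\[
g'(\lambda)=g(\lambda)\,\E\Big[\frac1{U+\lambda}\Big],\qquad g''(\lambda)=-g(\lambda)\operatorname{Var}\Big(\frac1{U+\lambda}\Big)\le0 .
\]
The maximum in \eqref{eq:v} is therefore attained, and $0\le v(x)\le e^{-\eta}m$. The smallest maximizer is the infimum of the positive rationals $\lambda$ such that $g'(\lambda)\le e^\eta$, so it is measurable in $x$. If $m>0$, then $g(\lambda)/\lambda=\exp\E[\log(1+U/\lambda)]\to\infty$ as $\lambda\downarrow0$, and hence $v(x)>0$. By induction $v\le H$, and $v>0$ exactly where $H>0$. In particular the algorithm is admissible.

Let $G$ be given by \eqref{eq:G} with $u=v$. At every $x\in\bE^\circ$ with $v(x)>0$ we have
\begin{equation}\label{eq:foc0}
M(\log G)=\eta,\qquad M(1/G)\le1,\qquad\lambda\,\big(M(1/G)-1\big)=0 .
\end{equation}
The first relation restates $v(x)+\lambda(x)=e^{-\eta}g(\lambda(x))$, and it implies that $G>0$ almost surely. If $\lambda(x)>0$, then $M(1/G)=e^{-\eta}g'(\lambda(x))=1$. If $\lambda(x)=0$, then $e^{-\eta}g'(\lambda)\le1$ for all $\lambda>0$, and we let $\lambda\downarrow0$ by monotone convergence.

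Define $q^*(y)=1/G(y^-,y)$ if $v(y^-)>0$ and $G(y^-,y)>0$, and $q^*(y)=1$ otherwise. By \eqref{eq:foc0}, $q^*$ is $\eta$-close. If $v(x)>0$, then
\[
M(q^*v)(x)=v(x)+\lambda(x)-\lambda(x)M(1/G)(x)=v(x).
\]
The identity $M(q^*v)(x)=v(x)$ also holds if $v(x)=0$. Therefore $p(q^*)=v(z_0)$.

Now let $q$ be any $\eta$-close function. Since $M((\log q)_+)\le Mq\le1$, we have $M(|\log q|)\le\eta+2$. For a method with $\E[T]<\infty$, the sum $\sum_{t\le T}\log q(Y_t)$ is thus integrable. The event $\{T\ge t\}$ is decided before the $t$-th call, so
\begin{equation}\label{eq:wald}
\E\Big[\sum_{t\le T}\log\frac1{q(Y_t)}\Big]=\E\Big[\sum_{t\le T}M\Big(\log\frac1q\Big)(X_t)\Big]\le\eta\E[T].
\end{equation}
If the method is admissible, Jensen's inequality and Lemma~\ref{lem:comp}(a) then give
\begin{equation}\label{eq:dual}
\E[\log\hat p]-\eta\E[T]\le\E\Big[\log\Big(\hat p\prod_{t\le T}q(Y_t)\Big)\Big]\le\log p(q).
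\end{equation}
The choice $q=q^*$ proves (a).

For (b), let $W_t$ and $x_t$ be the weight and the position of the particle after $t\wedge T$ calls. By the proof of Theorem~\ref{thm:unb}, the conditional expectation of $\hat p$ given these two variables is $W_tH(x_t)/v(x_t)$. This is at least $W_t$, so $\E[W_t]\le p_h$. The algorithm only calls the simulator where $v>0$. For it, the inequality in \eqref{eq:wald} with $q=q^*$ is an equality, and this remains true if we stop at $t\wedge T$. Hence
\[
\log v(z_0)+\eta\E[t\wedge T]=\E[\log W_t]\le\log p_h .
\]
Letting $t\to\infty$ gives the bound on $\E[T]$. Then \eqref{eq:est} and \eqref{eq:wald} give $\E[\log\hat p]=\log v(z_0)+\eta\E[T]$.

Finally, \eqref{eq:dual} applied to this algorithm shows that $v(z_0)\le p(q)$ for every $\eta$-close $q$. Equality holds for $q^*$, which proves (c).
\end{proof}

Write $v_\eta$ for the function \eqref{eq:v}. Theorem~\ref{thm:log} determines the whole trade-off between accuracy and expected cost.

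\begin{corollary}\label{cor:front}
The map $\eta\mapsto v_\eta(z_0)$ is a continuous decreasing bijection from $(0,\infty)$ onto $(0,p_h)$. Let $J(N)$ be the supremum of $\E[\log\hat p]$ over the admissible methods with $\E[T]\le N$. For every $N>\inf\{N':J(N')>-\infty\}$,
\[
J(N)=\inf_{\eta>0}\big\{\log v_\eta(z_0)+\eta N\big\}.
\]
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:log}, $\log v_\eta(z_0)=\sup_N\{J(N)-\eta N\}$, which is finite and convex in $\eta$. It tends to $-\infty$ at infinity because $v_\eta(z_0)\le e^{-n\eta}p_h$. It is therefore continuous and strictly decreasing.

Let $B=\sup h$. The inequality $\log(1+y)\ge y-y^2/2$ for $y\ge0$ gives $g(\lambda)\ge\lambda+m-B^2/(2\lambda)$. Hence $v_\eta\ge Mv_\eta-B^2/(2\lambda)-\eta(B+\lambda)$ for every $\lambda>0$. Taking $\lambda=\eta^{-1/2}$ shows that $v_\eta(z_0)\to p_h$ as $\eta\to0$.

A random choice between two admissible methods is admissible, so the nondecreasing function $J$ is concave. It has a supergradient $\eta\ge0$ at $N$. If $\eta>0$, then $J(N)-\eta N=\log v_\eta(z_0)$. If $\eta=0$, then $J(N)=\sup J\ge\lim_{\eta\to0}\log v_\eta(z_0)$. In both cases $J(N)$ is at least the infimum in the statement. The converse inequality is Theorem~\ref{thm:log}(a).
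\end{proof}

\subsection{Certification without knowledge of the dynamics}

We now drop the requirement of unbiasedness. Fix $p_0>0$ and $\delta\in(0,1/2]$. A \emph{$\delta$-test} is a non-intrusive method such that
\[
\P'(T<\infty)\le\delta\quad\text{for every model }M'\text{ with }p_h(M')\le p_0 .
\]
By stopping, it certifies that the expectation of $h$ exceeds $p_0$. When $p_h>p_0$, let $\eta^*=\eta^*(M,p_0)$ be the unique solution of $v_{\eta^*}(z_0)=p_0$.

\begin{theorem}\label{thm:test}
(a) If $p_h>p_0$, every $\delta$-test satisfies $\E[T]\ge\log(1/\delta)/\eta^*$, even if it was designed with full knowledge of $M$.

(b) Assume that the $\sigma$-fields of the spaces $E_k$ are countably generated. There are $\delta$-tests, depending only on these spaces and on $h$, $p_0$ and $\delta$, such that for every Markov kernel $M$ with $p_h>p_0$,
\[
\lim_{\delta\to0}\frac{\E[T]}{\log(1/\delta)}=\frac1{\eta^*(M,p_0)} .
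\]
\end{theorem}

\begin{proof}
For (a) we may assume that $\E[T]<\infty$. Let $q^*$ be the function built in the proof of Theorem~\ref{thm:log} for $\eta=\eta^*$, so that $p_h(q^*M)=p_0$. By \eqref{eq:com} with $\Phi=\one_{\{T<\infty\}}$, we have $\E[\prod_{t\le T}q^*(Y_t)]\le\delta$. Jensen's inequality and \eqref{eq:wald} give $-\eta^*\E[T]\le\log\delta$.

For (b), we approximate the optimal potential function within a countable family and learn which member to use. Countable families of bets play the same role for independent observations in \cite{DS}.

\emph{The candidates.} Fix a countable algebra that generates the $\sigma$-field of $\bE^\circ$. A candidate is a tuple $(u,\lambda,K,\beta)$. On $\bE^\circ$, the functions $u$ and $\lambda$ are simple functions on this algebra with positive rational values. The number $K\ge1$ is an integer, and $\beta\in(0,1)$ is rational. A \emph{run} of the candidate executes Table~\ref{tab:algo} for at most $K$ calls, with output $\hat p=0$ if it has not finished. Let $\tau\in[1,K]$ be the number of calls made, and put
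\[
V=\beta+(1-\beta)\min(\hat p/p_0,K).
\]
By Theorem~\ref{thm:unb}, $\E'[V]\le1$ whenever $p_h(M')\le p_0$. The \emph{rate} of the candidate under $M$ is $\E[\log V]/\E[\tau]$.

We claim that the supremum of the rates is at least $\eta^*$. First use the optimal input $(v,\lambda)$ for $\eta^*$ in the definition of a run. Without truncation, this input gives $\E[\log(\hat p/p_0)]=\eta^*\E[T]$ and $1\le\E[T]<\infty$. By monotone convergence, the limit of its rate as $K\to\infty$ is at least $\eta^*+\log(1-\beta)$. It remains to approximate $(v,\lambda)$ for fixed $K$ and $\beta$.

Choose candidate inputs $(u_j,\lambda_j)$ that converge to $(v,\lambda)$ almost everywhere for the laws of $\bZ_0,\dots,\bZ_{n-1}$. We couple all the runs on one random tree, in which each node has an infinite sequence of conditionally independent children drawn from $M$. The $i$-th call at a node returns its $i$-th child, and the $t$-th selection uses the same uniform variable in all runs. A node of depth $k$ has the law of $\bZ_k$. So, almost surely, the inputs converge at every node. Along the run with input $(v,\lambda)$, almost surely, $v(x)>0$ and $v(y)+\lambda(x)>0$ at each call, and no uniform variable equals the acceptance probability. For $j$ large, the run with input $(u_j,\lambda_j)$ therefore makes the same calls and selections, and its weight converges. The variables $\log V$ and $\tau$ are bounded, so the rates converge. This proves the claim.

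\emph{The test.} List the candidates, with repetitions, so that the $i$-th one has $\tau\le i$ and $|\log V|\le i$. A \emph{phase of level} $\ell\ge1$ proceeds as follows, with $I=\lfloor\ell^{1/10}\rfloor$.
\begin{enumerate}
\item Make $\lceil\ell^{1/2}\rceil$ runs of each of the first $I$ candidates. Select the one with the largest ratio of the empirical mean of $\log V$ to that of $\tau$.
\item Make fresh runs of the selected candidate. Declare success as soon as the sum of their $\log V$ reaches $\ell$. Declare failure if this has not happened after $\lceil\ell^2\rceil$ runs.
\end{enumerate}
The test executes phases of levels $\ell_j=\log(2^j/\delta)$, $j\ge1$, and stops at the first success. If $p_h(M')\le p_0$, the product of the $V$'s in the second step is a nonnegative supermartingale. By the maximal inequality, phase $j$ succeeds with probability at most $2^{-j}\delta$. We have thus defined a $\delta$-test.

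\emph{Its cost.} Fix $M$ and $\varepsilon\in(0,\eta^*/2)$, and let $\ell$ be large. Put $d=\ell^{-1/10}$. By Hoeffding's inequality, the $2I$ empirical means of the first step are all within $d$ of their expectations, except with probability $4I\exp(-\ell^{1/10}/2)$. Suppose that they are. By the claim, a fixed candidate has rate larger than $\rho=\eta^*-\varepsilon/2$. For $\ell$ large its empirical ratio is at least $\rho$, and so is that of the selected candidate. Since $\tau\ge1$, the latter satisfies
\[
\E[\log V]\ge\rho(\E[\tau]-d)-d\ge(\eta^*-\varepsilon)\,\E[\tau].
\]
The sum of the $\log V$ at the end of the second step is at most $\ell+I$. By Wald's identity, this step makes at most $(\ell+I)/(\eta^*-\varepsilon)$ calls on average. As $\E[\log V]\ge\eta^*/2$, Hoeffding's inequality shows that it fails with probability at most $e^{-\ell}$.

In all cases a phase makes at most $4\ell^3$ calls, of which at most $2\ell^{7/10}$ are in the first step. With $\gamma(\ell)=4\ell^{1/10}\exp(-\ell^{1/10}/2)+e^{-\ell}$, we obtain for $\delta$ small
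\[
\E[T]\le\frac{\ell_1+\ell_1^{1/10}}{\eta^*-\varepsilon}+2\ell_1^{7/10}+4\sum_{j\ge1}\gamma(\ell_j)\,(\ell_j^3+\ell_{j+1}^3).
\]
The series tends to zero with $\delta$. Since $\varepsilon$ is arbitrary, this bound and (a) give the result.
\end{proof}

\section{Illustrations}\label{sec:ex}

\subsection{Large budgets}

Let $\sigma^2=M(H^2)-H^2$ and $\Lambda=\sum_{k<n}\E[\sigma(\bZ_k)]$, and suppose that $\Lambda>0$. In both cases of \eqref{eq:u},
\begin{equation}\label{eq:sand}
m+\kappa s\le u_\theta(x)\le m+\kappa s+\kappa^2m .
\end{equation}
As $\kappa\to0$, backward induction gives $u_\theta=H+O(\kappa)$ uniformly, and hence $s=\sigma(x)+O(\kappa)$. Therefore $u_\theta(z_0)=p_h+\kappa\Lambda+O(\kappa^2)$. Taking $\kappa=\Lambda/(p_hN)$ in \eqref{eq:fixed}, we find that every admissible method with at most $N$ calls satisfies
\[
\operatorname{Var}(\hat p)\ge\frac{\Lambda^2}N-O(N^{-2}).
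\]
This is the finite-horizon counterpart of the bound proved for weighted ensemble in \cite{WAS}. Here it appears as the first-order term of Theorem~\ref{thm:var}.

\subsection{First example}

A system fails if $n$ successive barriers all fail. The variables $Z_1,\dots,Z_n$ are independent Bernoulli variables with parameter $\pi\in(0,1)$, and $h(\bz_n)=z_1\cdots z_n$. The recursions are homogeneous, so their values at $z_0$ are the $n$-th powers of their values for $n=1$. For $\theta\le1/\pi$, Theorem~\ref{thm:var} gives
\[
\min\E[\theta^T\hat p^2]=\Big(\pi+\sqrt{(\theta-1)\pi(1-\pi)}\Big)^{2n}.
\]
Let $\mathrm{kl}(\pi,b)=\pi\log\frac\pi b+(1-\pi)\log\frac{1-\pi}{1-b}$. By Theorem~\ref{thm:log}(c) for $n=1$, we have $v_\eta(z_0)=b^n$, where $b<\pi$ solves $\mathrm{kl}(\pi,b)=\eta$. The optimal algorithm for the logarithmic criterion rejects every $0$, and it accepts a $1$ with probability $(\pi-b)/(\pi(1-b))$. If $S$ of its $T$ calls have returned a $1$, its output is
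\[
\hat p=b^n\Big(\frac\pi b\Big)^S\Big(\frac{1-\pi}{1-b}\Big)^{T-S},\qquad\text{and}\qquad\E[T]=\frac{n(1-b)}{\pi-b}.
\]
This estimator stays unbiased if the true failure probabilities differ from $\pi$, or depend on the barrier. The constant of Theorem~\ref{thm:test} is $\eta^*=\mathrm{kl}(\pi,p_0^{1/n})$.

\subsection{Second example}

We turn to the Gaussian random walk of \cite{DG,CDGG}. Here $Z_k=\varepsilon_1+\dots+\varepsilon_k$ with independent standard normal increments, and $h(\bz_n)=\one_{\{z_n\ge a\}}$. The two criteria lead to different powers of $p_h$.

\begin{proposition}
Let $n\ge2$ be fixed and let $a\to\infty$.

(a) An admissible method with at most $N$ calls and $\operatorname{Var}(\hat p)\le p_h^2$ needs $N\ge p_h^{-2/(n+1)+o(1)}$.

(b) For any fixed $\epsilon>0$, the algorithm of Theorem~\ref{thm:log} with $\eta=p_h^{1/n+\epsilon}$ satisfies $\hat p/p_h\to1$ in probability and $\E[T]=o(p_h^{-1/n-\epsilon})$.

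(c) We have $\eta^*(M,p_h/2)=p_h^{1/n+o(1)}$.
\end{proposition}

\begin{proof}
Recall that $\log p_h\sim-a^2/(2n)$, and let $\bar\Phi$ be the standard normal tail function.

(a) By \eqref{eq:sand}, $u_\theta(z_0)\ge\kappa\E[\sigma(\bZ_{n-1})]$. Taking $\kappa^2=1/N$ in \eqref{eq:fixed} gives $2p_h^2\ge\E[\sigma(\bZ_{n-1})]^2/(eN)$. We have $\sigma^2(\bZ_{n-1})=\bar\Phi(a-Z_{n-1})\bar\Phi(Z_{n-1}-a)$. Restricting the expectation to $|Z_{n-1}-a\frac{n-1}{n+1}|\le1$, we get
\[
\E[\sigma(\bZ_{n-1})]\ge\exp\Big(-\frac{a^2}{2(n+1)}+o(a^2)\Big)=p_h^{n/(n+1)+o(1)},
\]
and (a) follows.

(b) Let $q$ be $\eta$-close. Then
\[
M\big((1-\sqrt q)^2\big)\le2(1-M\sqrt q)\le-2\log M\sqrt q\le\eta .
\]
By the triangle inequality in $L^2$, we have $\sqrt{M(q\one_A)}\ge\sqrt{M(\one_A)}-\sqrt\eta$ for every set $A$. Partition $\mathbb R$ into intervals of length $a^{-2}$, and call an interval good if it meets $[a/n-\sqrt a,\,a/n+\sqrt a]$. Every good interval has Gaussian measure $p_h^{1/n+o(1)}$, which is much larger than $\eta$. Hence the event that the increments fall in $n$ given good intervals keeps a fraction $1-o(1)$ of its probability under $qM$, uniformly in $q$ and in the intervals. Those of these disjoint events that are contained in $\{Z_n\ge a\}$ cover
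\[
\big\{a+na^{-2}\le Z_n\le a+1\big\}\cap\big\{\max_k|\varepsilon_k-Z_n/n|\le\sqrt a-1\big\}.
\]
The two events in this intersection are independent, with probabilities $(1-o(1))p_h$ and $1-o(1)$. By Theorem~\ref{thm:log}(c), $v_\eta(z_0)/p_h\to1$. Theorem~\ref{thm:log}(b) and \eqref{eq:loss} now give both statements.

(c) The proof of (b) shows that $\eta^*\ge p_h^{1/n+\epsilon}$ for $a$ large. Conversely, let $q=1/2$ when the last increment is at least $a/n$, and $q=1$ otherwise. Every trajectory with $Z_n\ge a$ has such an increment, so $p(q)\le p_h/2$. This function is $\eta$-close for $\eta=\bar\Phi(a/n)\log2=p_h^{1/n+o(1)}$, which therefore bounds $\eta^*$ from above.
\end{proof}

For $n=10$, the value used for this walk in \cite{CDGG}, the two exponents are $2/11$ and $1/10$.

\section{Discussion and conclusion}\label{sec:disc}

We have found the best admissible non-intrusive estimator for two criteria that combine accuracy and cost, for every finite-horizon chain and every bounded $h\ge0$. The limit on variance reduction observed in \cite{CDGG} for the IPS method has an exact counterpart for all such estimators. It comes from the perturbations of the dynamics that the simulated transitions cannot detect.

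The form of the solution leads to three observations. First, the optimal potential function \eqref{eq:G} is still a multiplicative increment, as \eqref{eq:old} is. The conditional expectation $H$ is replaced by a value that anticipates the cost of future simulation, and this value is shifted by $\lambda$. Second, $\lambda$ decides where the effort goes. In Theorem~\ref{thm:var} it vanishes wherever the relative standard deviation of $u$ over one step is below $\kappa$, and the particle then moves on without retrying. This agrees with the remark in \cite{CDGG} that early selection is useless for mean-reverting processes. Third, when the optimal potential function is known, nothing is gained for these criteria by keeping a population, by looking ahead or by backtracking.

Some limitations remain. We count only simulator calls, and each call uses fresh randomness. The optimal estimators have a random cost, and we have not determined the exact minimum of the variance at a fixed budget; \eqref{eq:fixed} is only a lower bound. Theorem~\ref{thm:test} certifies lower bounds on $p_h$, and its convergence is not claimed to be uniform in $M$.

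Finally, the recursions \eqref{eq:u} and \eqref{eq:v} require knowledge of $M$, as \eqref{eq:old} does. They could be solved on a low-fidelity code, as proposed for \eqref{eq:old} in \cite{CDGG}. By Theorem~\ref{thm:unb}, the estimator remains unbiased for any input with $u>0$ on $\bE^\circ$. The proof of Theorem~\ref{thm:var} also gives $\E[\theta^T\hat p^2]\le u(z_0)^2$ as soon as $\theta M(G^2)\le1$. With a single particle, however, errors in $u$ can accumulate along the trajectory. A population should therefore remain useful when the potential function is known only roughly.

\end{document}
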